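# No Efficient Private Summary of All Discriminant Directions or All Marginals, Unless Random k-SAT Has Short Refutations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether one differentially private release can serve a whole family of generalized eigenvalue problems. For principal component analysis and canonical correlation analysis, a noisy covariance matrix can be reused for every choice of variables. For Fisher's discriminant analysis and sliced inverse regression, the problem also depends on how the classes are defined. Suppose a class may be any disjunction of $d$ binary attributes. With a constant number of predictors, eigengap and privacy budget, an exponential-time release needs only $n=\tilde O(d^{3/2})$ samples.

We prove that no polynomial-time release succeeds with $\mathrm{poly}(d,1/\gamma)$ samples, where $\gamma$ is the eigengap, whatever its output format and however slowly it is decoded. We assume that, for every $c$ and some $k$, random $k$-SAT with $N$ variables and $N^c$ clauses has no polynomial-size nondeterministic refutations. The bound holds for $\epsilon=O(\log d)$ and $\delta=o(d/n)$, while publishing $O(d)$ raw records attains $\delta=O(d/n)$. It also rules out releasing all marginals to accuracy $\alpha$ from $\mathrm{poly}(d,1/\alpha)$ samples, which conditionally answers a long-standing question about natural counting queries.

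Under an analogous $k$-XOR assumption and for $\delta\le d^{o(1)}/n$, we obtain superpolynomial bounds for halfspaces at fixed eigengap and accuracy. If the output probabilities of the release are efficiently computable and $\delta=o(1/n)$, the ordinary algorithmic versions of the assumptions suffice.

## 1 INTRODUCTION

Many tools of multivariate statistics compute the leading solution of a generalized eigenvalue problem (GEP) $Av=\lambda Bv$. They include principal component analysis (PCA), canonical correlation analysis (CCA), Fisher's discriminant analysis (FDA) and sliced inverse regression (SIR). These tools are often applied to medical and genetic records, so [Hu et al., 2023] proposed to treat all four at once under differential privacy (DP). Their algorithms read the data only through noisy copies of the two matrices.

Noisy matrices can be published, and later analyses then cost no further privacy. For PCA and CCA, one such matrix serves every subset of variables. For FDA and SIR, however, the matrices are tied to one response. In a biobank, each analyst chooses her own: a case is anyone who carries at least one diagnosis code from her list. There are exponentially many lists. It is natural to ask whether a curator can efficiently publish one private summary that yields the discriminant direction for all of them.

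There is no statistical obstacle, since private multiplicative weights does this in exponential time. Without privacy there is no computational obstacle, since a small subsample does it. The difficulty in proving an impossibility result is that the summary can be any string. To our knowledge, earlier computational lower bounds for unrestricted summaries of counting queries all use queries built from cryptographic schemes. Finding a natural hard family, such as marginals, is a long-standing problem [Vadhan, 2017, Section 6].

We give a conditional answer to both questions. Our contributions are as follows.

- We prove an unconditional reduction. An efficient private release turns the refutation of random constraint satisfaction problems into a comparison of two entropies, and such comparisons have short proofs (Theorem 2). The reduction never runs the decoder.

- Assume that random $k$-SAT has no short refutations at polynomial densities (Assumption 1). Then, for every $c$, there is a constant eigengap at which no efficient release with $n\le d^c$ samples gives the FDA or SIR direction for all disjunctions. This holds with two predictors, $B=I$, $\epsilon\le c\ln d$ and $\delta=o(d/n)$. The range of $\delta$ is optimal. The same bound holds for all marginals, at a constant accuracy that depends on $c$ (Theorem 4).

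- Under a $k$-XOR assumption (Assumption 2), halfspaces need superpolynomially many samples at eigengap $1/4$, or at counting accuracy $1/16$. Here $\epsilon=O(\log d)$ and $\delta\le d^{o(1)}/n$ (Theorem 5).

- Suppose the release has efficiently computable output probabilities and $\delta=o(1/n)$. Then both bounds follow from hardness of refutation for ordinary randomized algorithms (Theorem 6).

All proofs are in the Supplementary Materials.

## 2 RELATED WORK

Work on private GEP has concentrated on one problem fixed in advance. [Hu et al., 2023] study noisy Rayleigh flows, [Xia et al., 2024] study private SIR, and [Kumar et al., 2026] study private sparse covariance estimation and PCA. Their lower bounds are information-theoretic. In our setting each single problem is easy, and the obstacle is computational.

For marginals of order $w$ at constant accuracy, [Thaler et al., 2012] use time and samples $d^{O(\sqrt w)}$. Recently, [Chen et al., 2026] gave a polynomial-time release of two-way marginals with optimal error under pure DP. Known hardness results for marginals restrict the algorithm. [Ullman and Vadhan, 2011] require the output to be synthetic data, and [Gupta et al., 2011] require access to the data through statistical queries. We make neither restriction.

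Hardness for unrestricted outputs has come from traitor tracing [Dwork et al., 2009, Ullman, 2013, Boneh and Zhandry, 2014, Kowalczyk et al., 2018]. Some of these results need only one-way functions, a more standard assumption than ours, but their queries run decryption algorithms. Other computational lower bounds concern estimation with very high confidence [Georgiev and Hopkins, 2022], coresets [Ghazi et al., 2026], and efficiently decodable solutions of optimization problems under pure DP [Kamath et al., 2026].

Our proof borrows several ideas. That an efficient map which loses information yields a statistical zero-knowledge proof comes from instance compression [Drucker, 2015]. Our information bound combines amplification by subsampling [Kasiviswanathan et al., 2011] with mutual information bounds for DP [McGregor et al., 2010], and is related to perfect generalization [Bun et al., 2023]. The encoding of constraints as records follows [Daniely and Shalev-Shwartz, 2016], and the polynomial threshold approximation of parity follows [Daniely, 2016]. What is new is the use of privacy to certify that a random formula is unsatisfiable.

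## 3 PRELIMINARIES

**Notations:** Entropy $H$ and mutual information $I$ are in bits. We write $\circ$ for the entrywise product and $\mathrm{TV}$ for total variation distance. A *rule* is a function $f:\{0,1\}^d\to\{0,1\}$. The class $\mathrm{OR}$ consists of the rules $\bigvee_{i\in S}x_i$ with $S\subseteq[d]$. The class $\mathrm{HS}$ consists of the halfspaces $\mathbf 1[\langle\theta,x\rangle>\theta_0]$. Thus $\log_2|\mathrm{OR}|=d$ and $\log_2|\mathrm{HS}|=O(d^2)$.

**Definition 1** (Differential Privacy [Dwork et al., 2006])**.** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all events $E$ and all datasets $D,D'$ of $n$ records that differ in one position.

**Two-class SIR and FDA:** A record is a pair $(z,x)$ of predictors $z\in\{\pm1\}^p$ and attributes $x\in\{0,1\}^d$. A rule $f$ defines the class $y=f(x)$. When $y$ is not constant, put
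$$B=\mathrm{Cov}(z),\qquad u_f=\mathrm{Cov}(z,y),\qquad A_f=\mathrm{Cov}(\mathbb E[z\mid y])=\frac{u_fu_f^T}{\mathrm{Var}(y)}.$$
SIR is the GEP for $(A_f,B)$. If $B\succ0$ and $u_f\ne0$, its only nonzero eigenvalue and the corresponding unit eigenvector are
$$\lambda_f=\frac{u_f^TB^{-1}u_f}{\mathrm{Var}(y)},\qquad v_f\propto B^{-1}u_f.\tag{1}$$
So $\lambda_f$ is also the eigengap. We set $\lambda_f=0$ if $u_f=0$. FDA is the GEP for $(A_f,B-A_f)$, and has the same leading eigenvector when $\lambda_f<1$.

**Definition 2** (Release)**.** A release consists of a randomized algorithm $\mathcal M$, which maps $n$ i.i.d. records to a string $Y$, and an arbitrary function $\mathrm{Dec}(Y,f)$.

- It solves $\mathrm{GEP}(\mathcal F,\gamma)$ if, for every distribution with $B\succeq\gamma I$, the following holds with probability at least $2/3$. For all $f\in\mathcal F$ with $\lambda_f\ge\gamma$, $\mathrm{Dec}(Y,f)$ is a unit vector with $1-|\langle \mathrm{Dec}(Y,f),v_f\rangle|\le1/200$.
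- It solves $\mathrm{Count}(\mathcal F,\alpha)$, where a record is $x$ alone, if for every distribution, with probability at least $2/3$, $|\mathrm{Dec}(Y,f)-\mathbb Ef(x)|\le\alpha$ for all $f\in\mathcal F$.

The release is *efficient* if $\mathcal M$ runs in polynomial time using fair coins. It is *explicit* if, in addition, $\Pr[\mathcal M(D)=Y]$ can be computed from $(D,Y)$ in polynomial time.

The parameters $n,\epsilon,\delta$ are functions of $d$, with $n$ efficiently computable. A release must work for all large $d$.

Releasing all marginals solves $\mathrm{Count}(\mathrm{OR},\alpha)$, because $1-\mathbb E\bigvee_{i\in S}x_i=\Pr[x_S=0]$. The deterministic setting is also covered. Suppose a release gives all empirical frequencies within $\alpha/2$, with probability $3/4$, on every dataset. By Hoeffding's inequality it solves $\mathrm{Count}(\mathcal F,\alpha)$ once $n\ge2\alpha^{-2}\ln(24|\mathcal F|)$.

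**Random constraints:** Fix $k\ge3$. A *constraint* on $N$ variables is a pair $(T,b)$, where $T$ is a $k$-tuple of distinct variables and $b\in\{\pm1\}^k$. Under an assignment $\sigma\in\{\pm1\}^N$, its literals have values $t=b\circ\sigma_T$. A SAT constraint is satisfied if $t\ne-\mathbf 1$, and an XOR constraint if $\prod_lt_l=1$. We use the mean-zero scores
$$h_{\rm SAT}(t)=1-2^k\,\mathbf 1[t=-\mathbf 1],\qquad h_{\rm XOR}(t)=\prod_{l=1}^kt_l .$$
An instance $\phi$ is a list of $m$ constraints, and we put
$$\beta_\phi(\sigma)=\frac1m\sum_{j=1}^mh(b_j\circ\sigma_{T_j}).$$
In a random instance the constraints are independent and uniform. We always round the size of a random instance up to a power of two.

Call a SAT instance *feasible* if it is satisfiable. Call an XOR instance feasible if some assignment satisfies at least $7/8$ of its constraints. In both cases a feasible instance has $\max_\sigma\beta_\phi(\sigma)\ge3/4$.

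**Definition 3** (Refuter)**.** A *nondeterministic refuter* is a polynomial-size family of nondeterministic circuits that accepts a $1-o(1)$ fraction of instances and, for large $N$, rejects every feasible instance. An *algorithmic refuter* is a randomized polynomial-time algorithm that does the same, with error at most $1/4$ over its coins.

**Assumption 1.** For every $c\ge1$ there is $k$ such that random $k$-SAT with $N^c$ constraints has no nondeterministic refuter.

**Assumption 2.** For every $c\ge1$ there is $k$ such that random $k$-XOR with $N^{c\sqrt k}$ constraints has no nondeterministic refuter.

The *algorithmic version* of each assumption excludes only algorithmic refuters. For Assumption 1, this is the assumption of [Daniely and Shalev-Shwartz, 2016]. For Assumption 2, it is a variant of that of [Daniely, 2016].

The nondeterministic versions are stronger. They extend to polynomial densities a conjecture of O'Donnell for random 3-SAT, recorded in [Hirahara and Santhanam, 2017]. They also leave a wide margin: the nondeterministic refuters we know of need more than $N^{(k-1)/2}$ constraints [Feige et al., 2006, Guruswami et al., 2022].

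We use one result from complexity theory. The promise problem Entropy Difference has a statistical zero-knowledge proof [Goldreich and Vadhan, 1999], and hence an Arthur–Merlin proof [Aiello and Håstad, 1991]. Amplifying and fixing Arthur's coins gives the following.

**Lemma 1.** There is a polynomial-size family of nondeterministic circuits with the following property. Its input is a pair of Boolean circuits that sample random variables $X$ and $X'$ from fair coins. It accepts if $H(X)\ge H(X')+1$ and rejects if $H(X)\le H(X')-1$.

## 4 UPPER BOUNDS

We first record what standard tools give when either efficiency or meaningful privacy is dropped.

**Theorem 1.** Fix $p$ and $\gamma,\alpha\in(0,1)$, and let $|\mathcal F|\ge2$. Each of $\mathrm{GEP}(\mathcal F,\gamma)$ and $\mathrm{Count}(\mathcal F,\alpha)$ is solved by

1. an $(\epsilon,\delta)$-DP release, not necessarily efficient, with $n=\tilde O(\sqrt d\,\log|\mathcal F|/\epsilon)$, for any $\epsilon,\delta\in(0,1)$;
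2. an efficient $(0,2n_0/n)$-DP release for every $n\ge n_0$, where $n_0=O(\log|\mathcal F|)$.

Here $\tilde O$ hides powers of the logarithms of $d$, $\log|\mathcal F|$, $1/\epsilon$ and $1/\delta$.

For disjunctions, the first release uses $\tilde O(d^{3/2}/\epsilon)$ samples and exponential time. The second publishes $O(d)$ records unchanged, which gives $\delta=O(d/n)$.

## 5 FROM PRIVATE RELEASE TO REFUTATION

The results of this section use no complexity assumption. Fix $k$ and one of the two scores. An *encoding* is a polynomial-time map from a constraint and $O(k)$ fair coins to a record. Let $P_\phi$ be the law of the encoding of a uniformly chosen constraint of $\phi$.

**Definition 4.** An algorithm $\mathcal M$ is *separating* if there is a function $Y\mapsto L(Y)\subseteq\{\pm1\}^N$ with the following property. For every instance $\phi$ of any size, with probability at least $2/3$ over $D\sim P_\phi^n$ and $Y=\mathcal M(D)$,
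$$\{\sigma:\beta_\phi(\sigma)\ge3/4\}\subseteq L(Y)\subseteq\{\sigma:|\beta_\phi(\sigma)|>1/8\}.\tag{2}$$

We will see that accurate releases are separating. This does not by itself give a refuter, since $L$ may be very hard to compute. Indeed, publishing a large enough subsample is separating too.

Instead of decoding $Y$, we measure how much it reveals. For $\pi\in\{\pm1\}^N$, let $\phi^\pi$ be the instance with signs $b_j\circ\pi_{T_j}$. Draw $\pi$ uniformly, run $\mathcal M$ on $n$ samples from $P_{\phi^\pi}$, and define
$$\Lambda(\phi)=I(\pi;Y).$$
If $\phi$ is feasible, then $Y$ locates a good assignment, and that assignment moves with $\pi$. So $\Lambda(\phi)$ is large. If $\phi$ is random, privacy prevents $Y$ from revealing much about its signs, so $\Lambda(\phi)$ is small. Lemma 1 certifies the second case.

Call $\phi$ *regular* if every variable occurs in at most $2km/N$ constraints. Put $\mu=1/(64k^24^k)$.

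---

**Algorithm 1** Refutation from a Private Release

1. **Input:** an instance $\phi$. Reject if $\phi$ is not regular.
2. Build a circuit that samples $X=(\pi,Y,U)$, where $U$ consists of $\tau=\lceil\mu N/4\rceil$ fresh fair bits.
3. Build a circuit that samples $X'=(\pi',Y)$, where $\pi'$ is uniform on $\{\pm1\}^N$ and independent of $Y$.
4. Run the nondeterministic circuit of Lemma 1 on $(X,X')$.

---

**Theorem 2.** Let $\mathcal M$ be efficient, $(\epsilon,\delta)$-DP, and separating for all large $N$. Let $m$ be a power of two with
$$N^2n^2e^{2\epsilon}\le m\le N^{O(1)}.\tag{3}$$
If $n\delta=o(N)$, then Algorithm 1 is a nondeterministic refuter for random instances with $m$ constraints.

Nondeterminism is used only to compare the two entropies. For an explicit release we can avoid it.

**Theorem 3.** In the setting of Theorem 2, suppose that $\mathcal M$ is explicit and $n\delta=o(1)$. Then random instances with $m$ constraints have an algorithmic refuter.

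## 6 LOWER BOUNDS OF PRIVATE RELEASE

We now apply the reduction. In the GEP statements, $p=2$ and the hard distributions have $B=I$. The rules we use have $\lambda_f<1$, so the statements cover both SIR and FDA.

**Theorem 4** (Disjunctions and Marginals)**.** Under Assumption 1, for every $c\ge1$ there are constants $\gamma,\alpha>0$ such that no efficient $(\epsilon,\delta)$-DP release with
$$n\le d^c,\qquad\epsilon\le c\ln d,\qquad\delta=o(d/n)$$
solves $\mathrm{GEP}(\mathrm{OR},\gamma)$ or $\mathrm{Count}(\mathrm{OR},\alpha)$.

**Corollary 1.** Under Assumption 1, let $\epsilon=O(\log d)$ and $\delta=o(d/n)$. No efficient $(\epsilon,\delta)$-DP release solves $\mathrm{GEP}(\mathrm{OR},\gamma)$ for all $\gamma$ with $\mathrm{poly}(d,1/\gamma)$ samples. None gives all marginals for all $\alpha$ with $\mathrm{poly}(d,1/\alpha)$ samples.

**Remark 1.** By Theorem 1, the condition on $\delta$ cannot be relaxed to $O(d/n)$. In the regime of Theorem 4, an efficient algorithm therefore cannot improve on the order of $\delta$ obtained by publishing raw records.

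**Remark 2.** The proof uses only rules with $|S|=d/2$. Padding with zero attributes gives the same theorem for sparse rules with $|S|\le s$, whenever $2s\le d\le s^{O(1)}$, with $s$ in place of $d$ in the three conditions.

For halfspaces, the eigengap and the accuracy are absolute constants.

**Theorem 5** (Halfspaces)**.** Under Assumption 2, no efficient $(\epsilon,\delta)$-DP release with
$$n\le d^{O(1)},\qquad\epsilon=O(\log d),\qquad\delta\le d^{o(1)}/n$$
solves $\mathrm{GEP}(\mathrm{HS},1/4)$ or $\mathrm{Count}(\mathrm{HS},1/16)$.

**Theorem 6** (Explicit Releases)**.** For explicit releases with $\delta=o(1/n)$, Theorems 4 and 5 hold under the algorithmic versions of Assumptions 1 and 2, respectively.

For example, consider an algorithm that adaptively computes polynomial-time statistics of the data, adds discrete noise with computable probabilities to each, and outputs the transcript. Such an algorithm is explicit, even if the statistics are not averages.

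## 7 CONCLUSIONS

We studied whether one private release can serve all FDA and SIR problems defined by a class of rules. For disjunctions and halfspaces, polynomially many samples suffice in exponential time. Under Assumptions 1 and 2, and in the stated ranges of $\epsilon$ and $\delta$, they do not suffice in polynomial time, for any output format. The same holds for marginals and halfspace counts.

Several questions remain. First, the constants $\gamma$ and $\alpha$ in Theorem 4 decrease as $c$ grows. We do not rule out releasing all marginals at one fixed accuracy, such as $0.01$, from polynomially many samples. Second, our bounds require simultaneous accuracy on exponentially many rules, and say nothing about marginals of constant order. Third, we do not know whether the algorithmic assumptions suffice for releases that are not explicit.

## References

[Aiello and Håstad, 1991] Aiello, W. and Håstad, J. Statistical zero-knowledge languages can be recognized in two rounds. *J. Comput. Syst. Sci.*, 42(3).

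[Boneh and Zhandry, 2014] Boneh, D. and Zhandry, M. Multiparty key exchange, efficient traitor tracing, and more from indistinguishability obfuscation. *CRYPTO*.

[Bun et al., 2023] Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S., and Sorrell, J. Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*.

[Chen et al., 2026] Chen, H., Sridharan, D. N., and Steurer, D. Pure privacy for structured problems in polynomial time. arXiv:2612.34609.

[Daniely, 2016] Daniely, A. Complexity theoretic limitations on learning halfspaces. *STOC*.

[Daniely and Shalev-Shwartz, 2016] Daniely, A. and Shalev-Shwartz, S. Complexity theoretic limitations on learning DNF's. *COLT*.

[Drucker, 2015] Drucker, A. New limits to classical and quantum instance compression. *SIAM J. Comput.*, 44(5).

[Dwork et al., 2006] Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. *TCC*.

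[Dwork et al., 2009] Dwork, C., Naor, M., Reingold, O., Rothblum, G., and Vadhan, S. On the complexity of differentially private data release. *STOC*.

[Feige et al., 2006] Feige, U., Kim, J. H., and Ofek, E. Witnesses for non-satisfiability of dense random 3CNF formulas. *FOCS*.

[Georgiev and Hopkins, 2022] Georgiev, K. and Hopkins, S. B. Privacy induces robustness: Information-computation gaps and sparse mean estimation. arXiv:2211.00724.

[Ghazi et al., 2026] Ghazi, B., Guzmán, C., Kamath, P., Knop, A., Kumar, R., and Manurangsi, P. Computational hardness of private coreset. arXiv:2602.17488.

[Goldreich and Vadhan, 1999] Goldreich, O. and Vadhan, S. Comparing entropies in statistical zero knowledge with applications to the structure of SZK. *CCC*.

[Gupta et al., 2011] Gupta, A., Hardt, M., Roth, A., and Ullman, J. Privately releasing conjunctions and the statistical query barrier. *STOC*.

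[Guruswami et al., 2022] Guruswami, V., Kothari, P. K., and Manohar, P. Algorithms and certificates for Boolean CSP refutation: Smoothed is no harder than random. *STOC*.

[Hardt and Rothblum, 2010] Hardt, M. and Rothblum, G. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.

[Hirahara and Santhanam, 2017] Hirahara, S. and Santhanam, R. On the average-case complexity of MCSP and its variants. *CCC*.

[Hu et al., 2023] Hu, L., Xiang, Z., Liu, J., and Wang, D. Privacy-preserving sparse generalized eigenvalue problem. *AISTATS*.

[Kamath et al., 2026] Kamath, P., Kumar, R., and Manurangsi, P. Differential privacy meets fixed parameter tractability: Algorithms and lower bounds. arXiv:2609.12508.

[Kasiviswanathan et al., 2011] Kasiviswanathan, S. P., Lee, H. K., Nissim, K., Raskhodnikova, S., and Smith, A. What can we learn privately? *SIAM J. Comput.*, 40(3).

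[Kowalczyk et al., 2018] Kowalczyk, L., Malkin, T., Ullman, J., and Wichs, D. Hardness of non-interactive differential privacy from one-way functions. *CRYPTO*.

[Kumar et al., 2026] Kumar, S., Pandey, S., Sarkar, P., and Tian, K. On the curse of dimensionality in private sparse covariance estimation and PCA. *COLT*. arXiv:2606.21951.

[McGregor et al., 2010] McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., and Vadhan, S. The limits of two-party differential privacy. *FOCS*.

[Thaler et al., 2012] Thaler, J., Ullman, J., and Vadhan, S. Faster algorithms for privately releasing marginals. *ICALP*.

[Ullman, 2013] Ullman, J. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. *STOC*.

[Ullman and Vadhan, 2011] Ullman, J. and Vadhan, S. PCPs and the hardness of generating private synthetic data. *TCC*.

[Vadhan, 2017] Vadhan, S. The complexity of differential privacy. In *Tutorials on the Foundations of Cryptography*. Springer.

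[Xia et al., 2024] Xia, X., Zhang, L., and Cai, Z. Differentially private sliced inverse regression: Minimax optimality and algorithm. arXiv:2401.08150.

# Supplementary Materials

## A Technical Lemmas

**Lemma 2** ([Hardt and Rothblum, 2010]; see [Vadhan, 2017, Section 4])**.** Let $\epsilon,\delta,\xi\in(0,1)$. For any $Q$ counting queries on a finite universe $\mathcal X$, there is an $(\epsilon,\delta)$-DP algorithm that answers all of them within $\xi$, with probability $0.9$, on every dataset of size $n=\tilde O(\sqrt{\log|\mathcal X|}\log Q/(\epsilon\xi^2))$.

**Lemma 3.** Let $W$ be a uniform sign, and let $Y$ have law $K_W$ on a finite set. Let $a,\delta'\ge0$. Suppose that $K_\pm(E)\le(1+a)K_\mp(E)+\delta'$ for all events $E$. Then $I(W;Y)\le a^2/4+2\delta'$.

*Proof.* Put $\bar K=(K_++K_-)/2$. On its support, let $\rho=|K_+-K_-|/(K_++K_-)\in[0,1]$. Given $Y$, the two values of $W$ have probabilities $(1\pm\rho)/2$. The power series of the binary entropy gives
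$$I(W;Y)=\mathbb E_{\bar K}\sum_{j\ge1}\frac{\rho^{2j}}{2j(2j-1)\ln2}\le\mathbb E_{\bar K}\,\rho^2,$$
because the coefficients sum to one.

Let $\rho_0=a/(2+a)$. At every point,
$$\max(K_+,K_-)-(1+a)\min(K_+,K_-)=(2+a)(\rho-\rho_0)\bar K.$$
Apply the hypothesis to the two events $\{K_\pm>(1+a)K_\mp\}$ and add the results. This gives $\mathbb E_{\bar K}(\rho-\rho_0)_+\le\delta'$. The lemma follows from $\rho^2\le\rho_0^2+2(\rho-\rho_0)_+$ and $\rho_0\le a/2$. □

## B Proof of Theorem 1

Suppose we know the means of $z_i$, $z_iz_j$, $f(x)$ and $z_if(x)$ within $\xi$, for all $i,j,f$. We may take the estimates in $[-1,1]$. For Count it suffices to take $\xi=\alpha$.

For GEP take $\xi=\gamma^3/(360p^2)$. The plug-in estimates satisfy
$$\|\hat B-B\|_2\le3p\xi\le\gamma/2,\qquad\|\hat u_f-u_f\|_2\le3\sqrt p\,\xi.$$
The vector $u_f/\mathrm{Var}(y)$ is the difference of the two class means, so its norm is at most $2\sqrt p$. If $\lambda_f\ge\gamma$, then (1) gives $\gamma\le2\sqrt p\,\|u_f\|_2/\gamma$. Since $\|B\|_2\le p$, we get $\|B^{-1}u_f\|_2\ge\gamma^2/(2p^{3/2})$. Now
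$$\hat B^{-1}\hat u_f-B^{-1}u_f=\hat B^{-1}\big[(\hat u_f-u_f)-(\hat B-B)B^{-1}u_f\big].$$
So the relative error is at most $\frac2\gamma(6p^2\xi/\gamma^2+3p\xi)\le18p^2\xi/\gamma^3=1/20$. The sine of the angle between the two vectors is then at most $1/20$, and the loss is at most $1/400$.

There are $O(|\mathcal F|)$ means to estimate, and each is a counting query or a difference of two. By Hoeffding's inequality, $n_0=O(\log|\mathcal F|)$ samples estimate all of them within $\xi/2$ with probability $0.9$. Lemma 2 at accuracy $\xi/4$ now proves part 1.

For part 2, form $2^{\lfloor\log_2(n/n_0)\rfloor}$ disjoint blocks of $n_0$ records and publish a uniformly chosen block. Each position is published with probability at most $2n_0/n$, so the release is $(0,2n_0/n)$-DP. □

## C Proof of Theorem 2

We bound $\Lambda$ from above for random instances and from below for feasible ones.

**Lemma 4.** Let $\mathcal M$ be efficient and $(\epsilon,\delta)$-DP, and let $m\ge2n$. Fix the tuples $T_1,\dots,T_m$, and let the signs $b=(b_1,\dots,b_m)$ be uniform. Then
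$$\mathbb E_b\,\Lambda(\phi)\le2k\Big(n\delta+\frac{n^2e^{2\epsilon}}m\Big).$$

*Proof.* Let $W\in\{\pm1\}^{km}$ be the signs of $\phi^\pi$. They are uniform, and $Y$ depends on $(b,\pi)$ only through $W$. Hence
$$\mathbb E_b\,\Lambda(\phi)=I(\pi;Y\mid b)\le I(b,\pi;Y)=I(W;Y)\le\sum_{l=1}^{km}I(W_l;Y\mid W_{-l}).\tag{4}$$
The last step uses the chain rule, the independence of the $W_l$, and $H(W_l\mid Y,W_{<l})\ge H(W_l\mid Y,W_{-l})$.

Fix $l$ and $W_{-l}$, and suppose bit $l$ belongs to constraint $j$. Let $K_\pm$ be the law of $Y$ when $W_l=\pm1$. The dataset is formed by drawing $n$ independent indices from $[m]$ and encoding the corresponding constraints. Split according to whether $j$ is drawn zero times, once, or more often:
$$K_\pm=p_0K^0+p_1K^1_\pm+p_2K^2_\pm,\qquad p_0\ge\frac12,\quad p_1\le\frac nm,\quad p_2\le\frac{n^2}{2m^2}.$$
The law $K^0$ does not depend on $W_l$.

Suppose $j$ is drawn exactly once. Replace that record by the encoding of a constraint with a uniform index in $[m]\setminus\{j\}$. The result is a neighboring dataset, distributed as if $j$ had never been drawn. Privacy therefore gives $K^1_\pm(E)\le e^\epsilon K^0(E)+\delta$ for every event $E$.

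Since $p_0K^0(E)\le K_\mp(E)$, we obtain
$$K_\pm(E)\le\Big(1+\frac{2ne^\epsilon}m\Big)K_\mp(E)+\frac{n\delta}m+\frac{n^2}{2m^2}.$$
By Lemma 3, each term of (4) is at most $n^2(e^{2\epsilon}+1)/m^2+2n\delta/m$. Summing the $km$ terms proves the lemma. □

**Lemma 5.** Let $\mathcal M$ be separating. For all large $N$, every regular feasible instance $\phi$ has $\Lambda(\phi)\ge\mu N/2$.

*Proof.* We first count the assignments that may appear in the list. For uniform $\sigma$ we have $\mathbb E\beta_\phi(\sigma)=0$, since the variables within a constraint are distinct.

Suppose variable $i$ occurs in $m_i$ constraints. The range of $h$ has length at most $2^k$, so flipping $\sigma_i$ changes $\beta_\phi$ by at most $2^km_i/m$. By regularity and $\sum_im_i=km$,
$$\sum_i\Big(\frac{2^km_i}m\Big)^2\le\frac{2k^24^k}N.$$
McDiarmid's inequality gives $\Pr[|\beta_\phi(\sigma)|>1/8]\le2e^{-\mu N}\le2^{1-\mu N}$. The same bound holds for every $\phi^\pi$, because $\beta_{\phi^\pi}(\sigma)=\beta_\phi(\sigma\circ\pi)$.

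Fix $\sigma^*$ with $\beta_\phi(\sigma^*)\ge3/4$, and consider the event
$$E=\big\{(\pi,Y):\ \sigma^*\circ\pi\in L(Y)\ \text{ and }\ |L(Y)|\le2^{N+1-\mu N}\big\}.$$
Applying (2) to each $\phi^\pi$ shows that $E$ has probability at least $2/3$ under the joint law of $(\pi,Y)$. If $\pi$ and $Y$ are drawn independently, $E$ has probability at most $2^{1-\mu N}$.

The mutual information is the relative entropy between these two laws. Data processing, applied to the indicator of $E$, gives
$$\Lambda(\phi)\ge\tfrac23(\mu N-1)-1.$$
This is at least $\mu N/2$ for large $N$. □

**Proof of Theorem 2.** By (3), $n$ and $m$ are polynomial in $N$. Since $m$ is a power of two, $X$ and $X'$ can be sampled exactly from fair coins, with $Y$ padded injectively to a fixed length. Their circuits can be built from $\phi$ in polynomial time. So Algorithm 1 is a polynomial-size nondeterministic circuit. Moreover,
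$$H(X)-H(X')=H(\pi,Y)+\tau-H(\pi)-H(Y)=\tau-\Lambda(\phi).$$

Let $\phi$ be feasible. If it is not regular, it is rejected in step 1. Otherwise Lemma 5 gives $\Lambda(\phi)\ge\tau+1$ for large $N$, and it is rejected in step 4.

Now let $\phi$ be random. Each $m_i$ is binomial with mean $km/N\ge3N$. By the Chernoff bound, $\phi$ is regular except with probability $Ne^{-N}$. Condition (3) and Lemma 4 give $\mathbb E\Lambda(\phi)\le2k(n\delta+1)=o(N)$. By Markov's inequality, $\Lambda(\phi)\le\tau-1$ with probability $1-o(1)$. A regular instance with this property is accepted. □

## D Proof of Theorem 3

Let $P_0$ be the law of the encoding of a uniformly random constraint. It equals $P_{\phi_0}$ for the instance $\phi_0$ that lists every constraint once, and $\beta_{\phi_0}\equiv0$.

Given $\phi$, a *context* $C$ consists of a uniform position $i\in[n]$ and independent records for all other positions. Records before $i$ are drawn from $P_\phi$, and records after $i$ from $P_0$. Given $C$ and a constraint $\chi$, let $K_\chi$ be the output law of $\mathcal M$ when position $i$ holds a fresh encoding of $\chi$. Let $K_\phi$ be the average of $K_\chi$ over the constraints of $\phi$, and let $K_0$ be its average over all constraints. Define
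$$\Delta(\phi)=\mathbb E_C\,\mathrm{TV}(K_\phi,K_0)=\mathbb E_C\,\mathbb E_{Y\sim K_0}\Big(1-\frac{K_\phi(Y)}{K_0(Y)}\Big)_+ .\tag{5}$$

**Feasible instances.** By (2), the event $L(Y)\ne\emptyset$ has probability at least $2/3$ when the data come from $P_\phi$. It has probability at most $1/3$ when they come from $P_0$. Change the records from $P_0$ to $P_\phi$ one position at a time. The triangle inequality and the convexity of TV give $\Delta(\phi)\ge1/(3n)$.

**Random instances.** The context uses fewer than $n$ constraints of $\phi$. Redraw those constraints to obtain $\phi'$. Then $\phi'$ is a random instance independent of $C$, and $\mathrm{TV}(K_\phi,K_{\phi'})\le n/m$.

Fix $C$. Privacy gives $K_\chi(E)\le e^\epsilon K_0(E)+\delta$ for all $\chi$ and $E$. Write $K_\chi=K'_\chi+K''_\chi$, where $K'_\chi=\min(K_\chi,e^\epsilon K_0)$ pointwise. Then $K''_\chi$ has total mass at most $\delta$.

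For each string $Y$, the average of $K'_\chi(Y)$ over the $m$ constraints of $\phi'$ has standard deviation at most $e^\epsilon K_0(Y)/\sqrt m$. Summing over $Y$ and adding the contribution of $K''$ gives
$$\mathbb E_\phi\,\Delta(\phi)\le\frac nm+\frac{e^\epsilon}{\sqrt m}+\delta=o(1/n),$$
by (3) and $n\delta=o(1)$. Hence $\Delta(\phi)<1/(10n)$ with probability $1-o(1)$.

**The refuter.** There are at most $(2N)^k$ constraints, and the encoding uses $O(k)$ coins. Since $\mathcal M$ is explicit, $K_\phi(Y)$ and $K_0(Y)$ can be computed in polynomial time. We can also sample $C$ and $Y$, with exponentially small error for the uniform choices.

The variable averaged in (5) lies in $[0,1]$. So $O(Nn^2)$ draws estimate $\Delta(\phi)$ within $1/(10n)$, except with probability $2^{-N}$. The refuter accepts when the estimate is below $1/(5n)$. □

## E Proof of Theorems 4, 5 and 6

For each task we give an encoding and rules $f_\sigma$ under which an accurate release is separating. We use the following two observations.

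**(a) Counts.** Suppose the decoded answers determine estimates with $|\hat\beta(\sigma)-\beta_\phi(\sigma)|\le1/4$ for all $\sigma$. Then $L=\{\sigma:\hat\beta(\sigma)\ge1/2\}$ satisfies (2).

**(b) Directions.** Suppose $v_{f_\sigma}\propto(\kappa\beta_\phi(\sigma),1)$ with $\kappa\in[1/2,1]$. This line makes an angle $\arctan(\kappa|\beta_\phi(\sigma)|)$ with the second axis. The angle exceeds $20.5^\circ$ if $\beta_\phi(\sigma)\ge3/4$, and is below $7.2^\circ$ if $|\beta_\phi(\sigma)|\le1/8$. A loss of at most $1/200$ means an angular error below $5.8^\circ$. So (2) holds for the set of $\sigma$ whose decoded line makes an angle above $14^\circ$ with the second axis.

Index the $2N$ literals by pairs $(i,\pm1)$. Let $a(T,b)\in\{0,1\}^{2N}$ have ones exactly at $(T_1,b_1),\dots,(T_k,b_k)$. Below, $\beta$ stands for $\beta_\phi(\sigma)$.

**Proof of Theorem 4.** Take $k$ from Assumption 1 with exponent $7c$. Put
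$$d=2N,\qquad q=2^{-k},\qquad\alpha=q/4,\qquad\gamma=q^2/4.$$
Let $f_\sigma(x)=\bigvee_ix_{(i,\sigma_i)}$. This rule tests whether a clause contains a true literal, so
$$f_\sigma(a(T,b))=1-q+q\,h_{\rm SAT}(b\circ\sigma_T).$$

For Count, encode $(T,b)$ as $a(T,b)$. Then $\mathbb Ef_\sigma=1-q+q\beta$, and (a) applies.

For GEP, draw $z\in\{\pm1\}^2$, $w\in\{1,2\}$ and $b'\in\{\pm1\}^k$ uniformly and independently. The record is $(z,x)$, where

- $x=a(T,b')$ if $z_w=-1$;
- $x=a(T,b)$ if $w=1$ and $z_1=1$;
- $x$ has ones exactly at $(1,+1)$ and $(1,-1)$ if $w=2$ and $z_2=1$.

With $y=f_\sigma(x)$ we have
$$\mathbb E[y\mid z,w=1]=1-q+q\beta\,\mathbf 1[z_1=1],\qquad\mathbb E[y\mid z,w=2]=1-q+q\,\mathbf 1[z_2=1].$$
Hence $B=I$ and $u_{f_\sigma}=\frac q4(\beta,1)$. Since $\mathrm{Var}(y)\le1/4$, (1) gives $\lambda_{f_\sigma}\ge q^2/4=\gamma$ for every $\sigma$. So the release must be accurate on every $f_\sigma$, and (b) applies with $\kappa=1$.

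We also have $\lambda_{f_\sigma}<1$. Otherwise $v_{f_\sigma}^Tz$ would be a function of $y$. But the second coordinate of $v_{f_\sigma}$ is nonzero, and given $w=1$ the sign $z_2$ is independent of $(z_1,y)$.

In both cases $\mathcal M$ is separating. For large $N$,
$$N^2n^2e^{2\epsilon}\le N^2(2N)^{4c}\le N^{7c},\qquad n\delta=o(N).$$
Theorem 2 now contradicts Assumption 1. □

**Proof of Corollary 1.** For constant $\gamma$ or $\alpha$, the sample size is $O(d^{c_0})$, where $c_0$ does not depend on that constant. Apply Theorem 4 with any $c\ge c_0+1$ for which $\epsilon\le c\ln d$. □

**Proof of Theorem 5.** Choose $c\ge1$ with $n\le d^c$ and $\epsilon\le c\ln d$ for large $d$. Take $k$ from Assumption 2 with exponent $14c$. Write $h=h_{\rm XOR}$ and $r=\lfloor2\sqrt k\rfloor$.

We first approximate parity by a polynomial threshold. At most $r+1$ integers $j$ satisfy $|j-k/2|\le\sqrt k$. Placing a root halfway between each consecutive pair gives a polynomial $R$ of degree at most $r$. It vanishes at no integer, and we can choose its sign to be $(-1)^j$ at these $j$.

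For $t\in\{\pm1\}^k$, let $g(t)=\operatorname{sign}R(\#\{l:t_l=-1\})$. By Chebyshev's inequality, $g(t)=h(t)$ with probability at least $3/4$ for uniform $t$. Put
$$g_0=\mathbb Eg(t),\qquad\kappa=\mathbb E[g(t)h(t)]\in[1/2,1].$$

For $a\in\{0,1\}^{2N}$, let $\Psi(a)$ list all multilinear monomials in $a$ of degree at most $r$, including the constant monomial, followed by one extra coordinate equal to $0$. Its dimension satisfies
$$N\le d\le(2N+1)^r+1\le N^{3\sqrt k}$$
for large $N$.

The number of false literals is $\sum_ia_{(i,-\sigma_i)}$. Applying $R$ to it gives a linear function $\langle\theta_\sigma,\Psi(a)\rangle$. Give $\theta_\sigma$ weight $1$ on the extra coordinate, and put $f_\sigma(x)=\mathbf 1[\langle\theta_\sigma,x\rangle>0]$. Then
$$f_\sigma(\Psi(a(T,b)))=\tfrac12\big(1+g(b\circ\sigma_T)\big).$$

For a sign $\eta$, let $x^\eta=\Psi(a(T,b\circ\omega))$, where $\omega\in\{\pm1\}^k$ is uniform subject to $\prod_l\omega_l=\eta$. The new literal values are uniform subject to having product $\eta\,h(b\circ\sigma_T)$. Also $\mathbb E[g(t)\mid h(t)=\pm1]=g_0\pm\kappa$. Averaging over the constraints of $\phi$ therefore gives
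$$\mathbb Ef_\sigma(x^\eta)=\tfrac12(1+g_0+\kappa\eta\beta).\tag{6}$$

For Count, encode $(T,b)$ as $x^{+1}$. By (6), accuracy $1/16$ determines $\beta$ within $1/(8\kappa)\le1/4$, and (a) applies.

For GEP, draw $z$ and $w$ as before. If $w=1$, let $x=x^{z_1}$. If $w=2$, let the extra coordinate of $x$ be $\mathbf 1[z_2=1]$ and let all other coordinates be zero. In the second case $y=\mathbf 1[z_2=1]$.

By (6), $B=I$ and $u_{f_\sigma}=\frac14(\kappa\beta,1)$. Thus $\lambda_{f_\sigma}\ge1/4$ for every $\sigma$, and (b) applies. The earlier argument again gives $\lambda_{f_\sigma}<1$.

In both cases $\mathcal M$ is separating. Finally,
$$N^2n^2e^{2\epsilon}\le N^{2+12c\sqrt k}\le N^{14c\sqrt k},\qquad n\delta\le d^{o(1)}=o(N).$$
Theorem 2 contradicts Assumption 2. □

**Proof of Theorem 6.** Use the same encodings and parameters, with $k$ taken from the algorithmic version of the relevant assumption. Apply Theorem 3 in place of Theorem 2. □
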